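# Edge-Consensus Learning Averages Out Heterogeneity at the Optimal Rate, and Gradient Tracking Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning, each node must learn from data that other nodes hold and that differ from its own. The Edge-Consensus Learning (ECL) copes well with this heterogeneity. Its robustness has been attributed to gradient tracking, from which it differs by one term that was regarded as unimportant. However, the analysis behind this explanation initializes the gradient correction with global information. In this work, we start the correction at zero and ask how many nodes a node has effectively learned from after $R$ rounds. We first give a strongly convex rate for the ECL that holds on every graph and contains no spectral gap. Then, for independently drawn, non-quadratic losses on a $k$-dimensional torus, we prove that every node has squared error $\mathcal O(R^{-k})$ for all $R$ up to the side length, given exact gradients. The constant does not depend on the network size, and no decentralized algorithm has a better rate. By contrast, gradient tracking and the Gossip algorithm have error $\Omega(R^{-k/2})$ under every schedule of stable step sizes. The additional term therefore squares the number of nodes that each node learns from.

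## 1 Introduction

Decentralized learning trains one model on data that stay on many nodes, each of which talks only to its neighbors. The nodes rarely hold the same data distribution, and the Gossip algorithm (D-PSGD) slows down as the distributions move apart [3, 4].

The Edge-Consensus Learning (ECL) [2] is a primal-dual algorithm designed for this situation. Takezawa, Niwa, and Yamada [1] embedded it in a larger family, the Generalized ECL (G-ECL), and proved rates for this family that contain no heterogeneity term. They also showed that the ECL is gradient tracking [5] plus one term, which they call $T$. Since their rates hold with $T$ removed, they concluded that the robustness comes from gradient tracking and that $T$ matters little [1, App. B]. However, in the convex cases their theorem initializes the correction of node $i$ to $\nabla f_i(\mathbf x^\star)$, which cancels the heterogeneity before the first round. In practice, the correction starts at zero and must be learned through the network.

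In this work, we ask how fast this happens: **after $R$ rounds from a cold start, how many nodes has a node effectively learned from, and does $T$ matter?** Pooling $m$ independent losses gives a squared error of order $1/m$, so the inverse error counts these nodes. On a $k$-dimensional torus, the count is at most of order $R^k$. Rates based on the spectral gap do not answer the question, because on a torus they give no decay while $R$ is much smaller than the diameter. We show that the ECL reaches order $R^k$, whereas gradient tracking and the Gossip algorithm reach at most order $R^{k/2}$. To our knowledge, the optimal order was previously known only for averaging [9, 10]. Table 1 compares the results.

This paper makes three contributions:

- We show that the ECL with a $1/r$ step size is an accelerated gossip iteration, and we give a cold-start rate without a spectral gap on every graph (Sec. 3 and Theorem 2).
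- We prove the rate $\mathcal O(R^{-k})$, without logarithmic factors, for non-quadratic random losses on tori of every dimension (Theorem 3).
- We prove that this rate is optimal among all algorithms, and that the G-ECL attains it only if the cumulative weight of $T$ is $\Omega(R^2)$ (Theorem 4).

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|Y\|_P^2=\langle Y,PY\rangle$. Vectors held by the nodes are stacked as the rows of an $n\times d$ matrix.

**Table 1:** Rounds needed for a per-node squared error $\varepsilon\ge C/n$ on a $k$-dimensional torus, with i.i.d. strongly convex losses, exact gradients, and a cold start. Only the dependence on $n$ and $\varepsilon$ is shown.

| Method | Problem | Rounds |
|---|---|---|
| Worst-case optimal methods [7, 8] | Optimization | $\mathcal O(n^{1/k}\log(1/\varepsilon))$ |
| Jacobi polynomial iteration [9, 10] | Averaging only | $\mathcal O(\varepsilon^{-1/k})$ |
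| Gossip, gradient tracking (Theorem 4) | Optimization | $\Omega(\varepsilon^{-2/k})$ |
| **ECL (Theorem 3)** | Optimization | $\mathcal O(\varepsilon^{-1/k})$ |
| Any algorithm (Theorem 4) | Optimization | $\Omega(\varepsilon^{-1/k})$ |

## 2 Preliminary

This section recalls the problem and the algorithms. Earlier work is discussed further in Sec. A.

### 2.1 Problem Setting

The $n$ nodes of an undirected graph $G$ minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, and only node $i$ has access to $f_i$. Let $\mathbf x^\star$ be the minimizer, and let $\mathbf X^\star$ have all rows equal to $\mathbf x^\star$. The rows of $\mathbf X^{(r)}$ are the local models $\mathbf x_i^{(r)}$. The rows of $\nabla f(\mathbf X)$ are $\nabla f_i(\mathbf x_i)$, and $\nabla F^{(r)}$ is a stochastic estimate of $\nabla f(\mathbf X^{(r)})$.

### 2.2 Gossip Algorithm

A mixing matrix $W$ is symmetric, doubly stochastic, and supported on the edges and the diagonal. We write $\Lambda=I-W$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. The Gossip algorithm with step sizes $\eta_r$ is

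$$\mathbf X^{(r+1)}=W\big(\mathbf X^{(r)}-\eta_r\nabla F^{(r)}\big).$$

### 2.3 Edge-Consensus Learning

We take the edge penalties of [1] proportional to the mixing weights, $\alpha_{i|j}=2a_rW_{ij}$, as they are in the ECL. We allow the hyperparameters to depend on the round. The G-ECL then reads

$$\mathbf X^{(r+1)}=W\mathbf X^{(r)}-\eta_r\big(\nabla F^{(r)}-\mathbf C^{(r)}\big),\tag{1}$$

$$\mathbf C^{(r+1)}=W\big(\mathbf C^{(r)}-\nabla F^{(r)}\big)+\nabla F^{(r)}\underbrace{-\,a_r\Lambda W\mathbf X^{(r)}}_{T}.\tag{2}$$

The choice $a_r=0$ is gradient tracking. The choice $\eta_ra_r=1$ is the ECL with relaxation $\theta=\frac12$ [1, Theorem 1]. Here $\eta_r$ is the effective step size, denoted $\eta'$ in [1]. The proximal parameter of node $i$ is $1/(a_r(2W_{ii}-1))$, which is common to all nodes when $W$ has a constant diagonal.

A **cold start** means that $\mathbf C^{(0)}=0$ and that all nodes start at the same deterministic point $\mathbf x^{(0)}$.

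## 3 Relationship between ECL and Accelerated Gossip Algorithm

The following reformulation shows what $T$ does. The proofs of all theorems are in the Appendix.

**Theorem 1.** *Suppose that $\eta_ra_r=1$. Then, Eq. (2) is equivalent to*

$$\mathbf C^{(r+1)}=\mathbf C^{(r)}-a_r\Lambda\mathbf X^{(r+1)},\tag{3}$$

*and for $r\ge1$,*

$$\mathbf X^{(r+1)}=W\Big(\mathbf X^{(r)}+\frac{a_{r-1}}{a_r}\big(\mathbf X^{(r)}-\mathbf X^{(r-1)}\big)\Big)-\frac{\nabla F^{(r)}-\nabla F^{(r-1)}}{a_r}.\tag{4}$$

For constant $a_r$, Eq. (3) is [1, Lemma 2] and Eq. (4) is EXTRA [6]. By Eq. (3), each node sends one vector to its neighbors per round. By induction, $\mathbf x_i^{(r)}$ depends only on the data and initial points within distance $r$ of node $i$.

Multiplication by $W$ is a gradient step on the disagreement $\frac12\|\mathbf X\|_\Lambda^2$. Thus, Eq. (4) is Nesterov's method for the disagreement, with the losses acting as friction. When $a_r$ grows linearly, the friction is of order $1/r$, as in the accelerated gossip of [9, 10]. However, the friction now depends on the node and on the iterate, so the polynomial methods of [9] do not apply.

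## 4 Setup

**Assumption 1 (Mixing Matrix).** $W$ is a mixing matrix with $W\succeq\frac12I$.

**Assumption 2 (Smoothness and Convexity).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. We write $\kappa=L/\mu$.

**Assumption 3 (Bounded Gradient Noise).** Given the losses and the past, the rows of $\nabla F^{(r)}-\nabla f(\mathbf X^{(r)})$ are independent and centered, with second moments at most $\sigma^2$.

Any mixing matrix $W'$ yields one that satisfies Assumption 1, namely $(3I+W')/4$. We run the ECL with

$$a_r=\frac1{\eta_r}=4L+sr,\qquad s=\frac\mu q,\qquad q\ge4.\tag{5}$$

This schedule uses neither the horizon nor the size of the network. We let $\hat{\mathbf X}^{(R)}$ be the mean of $\mathbf X^{(r)}$ over $\lfloor R/2\rfloor\le r<R$. We define $r_0=\|\mathbf x^{(0)}-\mathbf x^\star\|^2$, $\zeta^2=\frac1n\|\nabla f(\mathbf X^\star)\|^2$, and

$$h(t)=\frac1n\operatorname{tr}(I+t\Lambda)^{-1},\qquad \zeta_R^2=\frac1n\|\nabla f(\mathbf X^\star)\|^2_{(I+R^2\Lambda)^{-1}},\qquad \sigma_R^2=\frac{\sigma^2}{R^2}\sum_{r=0}^{R-1}h\Big(\frac{a_r}{2L}\Big).$$

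Informally, $\zeta_R^2$ is the heterogeneity that would survive $R^2$ rounds of plain averaging.

The **$k$-torus** is the nearest-neighbor graph on $(\mathbb Z/N\mathbb Z)^k$, with $N\ge3$, $n=N^k$, and weight $W_{ij}=\frac1{8k}$ on each edge. It satisfies Assumption 1. The ring and the torus of [1] are the cases $k=1,2$. The next assumption is used only in Theorem 3.

**Assumption 4 (Random Losses).** The functions $f_i$ are i.i.d. and have $M$-Lipschitz Hessians. There is a deterministic point $\mathbf x^\circ$ with $\mathbb E\nabla f_i(\mathbf x^\circ)=0$ and $\mathbb E\|\nabla f_i(\mathbf x^\circ)\|^{4k}\le B^{4k}$.

An example is regularized logistic regression with bounded features, where each node independently draws its own data distribution. The local minimizers and Hessians need not be close to each other.

## 5 Convergence Results

### 5.1 Main Theorems

**Theorem 2 (Every Graph).** *Suppose that Assumptions 1, 2, and 3 hold. From a cold start, the ECL with Eq. (5) satisfies, for all $R\ge1$,*

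$$\frac1n\mathbb E\|\hat{\mathbf X}^{(R)}-\mathbf X^\star\|^2\le\frac{256q}{\mu^2}\Big(\frac{L^2r_0}{R^2}+\zeta_R^2+\sigma_R^2\Big).$$

*If $n$ fixed losses are assigned to the nodes by a uniformly random permutation, then $\mathbb E\zeta_R^2\le\zeta^2h(R^2)$.*

**Example 1.** With a random assignment, $q=4$, and $2\le R\le N$, the bounds on the ring and on the 2-torus are, respectively,

$$\mathcal O\Big(\frac{\kappa^2r_0}{R^2}+\frac{\zeta^2}{\mu^2R}+\frac{\sqrt\kappa\,\sigma^2}{\mu^2R^{3/2}}\Big),\qquad\mathcal O\Big(\frac{L^2r_0+\zeta^2\log R+\kappa\sigma^2\log^2R}{\mu^2R^2}\Big).$$

Theorem 2 loses a logarithm when $k=2$ and never gives an exponent above two. Our main result removes both restrictions.

**Theorem 3 (Optimal Rate).** *Suppose that $G$ is the $k$-torus, Assumptions 2, 3, and 4 hold, and $q\ge2^{k+6}$. There exists a constant $C$, depending only on $k,q,d,\mu,L,M,B$, and $\|\mathbf x^{(0)}-\mathbf x^\circ\|$, with the following property. From a cold start, the ECL with Eq. (5) satisfies, for all $N\ge3$ and $1\le R\le N$:*

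**Exact Gradients:** *If $\sigma=0$, then for every node $i$,*

$$\mathbb E\|\mathbf x_i^{(R)}-\mathbf x^\star\|^2\le CR^{-k}.$$

**Stochastic Gradients:** *For any $\sigma\ge0$,*

$$\frac1n\mathbb E\|\hat{\mathbf X}^{(R)}-\mathbf X^\star\|^2\le C\big(R^{-k}+\sigma_R^2\big).$$

For the lower bounds, we use the synthetic problem of [1, Sec. 7] and add a common shift, so that the optimum is not known in advance:

$$f_i(x)=\tfrac12(x-b_i)^2,\qquad b_i=b_0+\epsilon_i,\qquad b_0,\epsilon_1,\dots,\epsilon_n\ \text{i.i.d. }\mathcal N(0,1).\tag{6}$$

**Theorem 4 (Lower Bounds).** *Consider Eq. (6) on the $k$-torus, with $\sigma=0$ and $x^{(0)}=0$.*

**Any Algorithm:** *Suppose that $1\le R\le N/6$ and that $\hat x_i$ is a possibly randomized function of the losses within distance $R$ of node $i$. Then,*

$$\mathbb E(\hat x_i-x^\star)^2\ge\tfrac14(3R)^{-k}.$$

*The ECL of Theorem 3 has error $\mathcal O(R^{-k})$ on the same problem.*

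**Gossip Algorithm and G-ECL:** *Run either algorithm from a cold start with any deterministic $\eta_r\in[0,2]$ and $a_r\ge0$, where $a_r=0$ for the Gossip algorithm. Let $A_R=\sum_{r<R}(3+2a_r)$, and suppose that $25A_R\le N^2$. Then, every fixed convex combination $\hat{\mathbf X}$ of $\mathbf X^{(0)},\dots,\mathbf X^{(R)}$ satisfies*

$$\frac1n\mathbb E\|\hat{\mathbf X}-\mathbf X^\star\|^2\ge\tfrac18(25A_R)^{-k/2}.$$

**Limitation:** We treat only strongly convex losses. Theorem 3 is restricted to tori, and we have not optimized $C$ or $q$. For $k\ge2$ and fixed $\sigma>0$, the term $\sigma_R^2$ eventually exceeds $R^{-k}$, by a factor $\mathcal O(\log^2R)$ when $k=2$. We do not claim that this term is optimal. The second lower bound concerns penalties proportional to $W$ and step sizes in the stability range $[0,2/L]$ of gradient descent. We report no experiments.

### 5.2 Discussion

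First, we consider the role of $T$. For gradient tracking and for the Gossip algorithm, $A_R=3R$, so the error is $\Omega(R^{-k/2})$. The same holds for the G-ECL with penalties bounded by a constant. An error of order $R^{-k}$ requires $A_R=\Omega(R^2)$, and the coupling $a_r=1/\eta_r$ of the ECL supplies exactly this order. This is the coupling that [1] removed to make the analysis tractable. The experiments in [1] found almost no difference between the ECL and the G-ECL with $T=0$. They use $25$ nodes and $10^4$ rounds, far outside the range of Theorem 4.

Next, we compare with the methods that are optimal in the worst case [7, 8]. On a torus, they guarantee error $\varepsilon$ after $\mathcal O(\sqrt\kappa N\log(1/\varepsilon))$ rounds. For $\varepsilon\ge C/n$, Theorem 3 needs $\mathcal O(\varepsilon^{-1/k})$ rounds, however large the network is. At $\varepsilon=C/n$, the order of the statistical error of centralized training, it needs $N$ rounds instead of $\mathcal O(N\log n)$. This does not contradict the lower bound of [7], which places the losses adversarially. For accuracies far below $1/n$, the linear rates of [7, 8] are better than our bounds.

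## 6 Conclusion

We studied how the ECL removes heterogeneity when its correction must be learned from zero. On tori with independent strongly convex losses and exact gradients, each node attains, up to a constant, the accuracy of pooling all the data that can have reached it. It does so with one gradient and one message to each neighbor per round. Gradient tracking, like the Gossip algorithm, effectively pools at most the square root of that number of nodes. On large networks, the advantage of the ECL therefore comes from the term that distinguishes it from gradient tracking.

## A Related Work

### A.1 Gossip Algorithm

Berthier, Bach, and Gaillard [9] studied the averaging of i.i.d. values before the mixing time. They obtained the exponent $k/2$ for simple gossip and $k$ for their Jacobi iteration, and used the average over a ball as a lower bound. Berthier and Li [10] identified the limiting damped wave equation. Our error criterion and the first part of Theorem 4 follow these works. Averaging corresponds to quadratic losses with a common Hessian.

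Vogels, Hendrikx, and Jaggi [11] gave rates without a spectral gap for the Gossip algorithm, including heterogeneous data. Our weight $K_r$ in Lemma 1 follows their idea of measuring the error through local averages. Recent analyses [15, 16] refine the noise terms of the Gossip algorithm and of gradient tracking by using more of the spectrum than the gap.

### A.2 Primal-Dual Algorithm

Linearly growing penalties are known to give $\mathcal O(1/R^2)$ rates under strong convexity [12, 13]. The constant contains the squared norm of an optimal multiplier, here $\frac1n\|\nabla f(\mathbf X^\star)\|^2_{\Lambda^\dagger}$. Under a random assignment, this is of order $n\zeta^2$ on a ring, $\zeta^2\log n$ on the 2-torus, and $\zeta^2$ for $k\ge3$. Lemma 1 adapts that Lyapunov argument, replacing the pseudoinverse by a resolvent.

To pass the exponent two, we borrow a general strategy from homogenization [18, 19]: combine an energy estimate with a comparison to a constant-coefficient equation. We use no theorem from that literature.

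### A.3 Gradient Tracking Method

Jakovetić [17] also placed EXTRA and gradient tracking in one family. In the bounds of [14], the initial heterogeneity has a better dependence on the spectral gap for Exact Diffusion than for gradient tracking. That is a comparison of upper bounds, whereas Theorems 3 and 4 prove a separation.

## B Proof of Theorem 1

By Eq. (1), $a_r\Lambda\mathbf X^{(r+1)}=a_r\Lambda W\mathbf X^{(r)}+\Lambda(\mathbf C^{(r)}-\nabla F^{(r)})$. Substituting this into Eq. (3) gives Eq. (2). Using $W=I-\Lambda$, Eqs. (1) and (3) also give

$$a_rW\big(\mathbf X^{(r+1)}-\mathbf X^{(r)}\big)=\mathbf C^{(r+1)}-\nabla F^{(r)}.\tag{7}$$

Using Eq. (7) at round $r-1$ to eliminate $\mathbf C^{(r)}$ from Eq. (1), we get Eq. (4). ∎

## C Proof of Theorem 2

### C.1 Additional Notation

Let $\mathbf X^{\rm ref}$ be any matrix with identical rows. We define

$$e^r=\mathbf X^{(r)}-\mathbf X^{\rm ref},\qquad u^r=\mathbf C^{(r)}-\nabla f(\mathbf X^{\rm ref}),\qquad \Gamma^r=\nabla f(\mathbf X^{(r)})-\nabla f(\mathbf X^{\rm ref}),$$

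and $v^r=e^{r+1}-e^r$. Let $\nu^r$ be the gradient noise. The ECL becomes

$$e^{r+1}=We^r+\frac{u^r-\Gamma^r-\nu^r}{a_r},\qquad u^{r+1}=u^r-a_r\Lambda e^{r+1},\tag{8}$$

and Assumption 2 gives

$$\langle\Gamma^r,e^r\rangle\ge\max\{\mu\|e^r\|^2,\ \|\Gamma^r\|^2/L\}.\tag{9}$$

As in Eq. (7), Eq. (8) implies

$$a_rWv^r=u^{r+1}-\Gamma^r-\nu^r.\tag{10}$$

Lemmas 1 and 2 use only Eqs. (5), (8), and (9), Assumption 3, and $\frac12I\preceq W\preceq I$. They therefore hold for any initial state, and also for scalar systems with $W=1-\lambda$. We set $a_{-1}=4L-s$, so that $a_{r-1}\ge sr$ for all $r\ge0$.

### C.2 Convergence Analysis

**Lemma 1 (Descent Lemma).** *Let $\tau\ge0$ be such that $P=(\Lambda+\tau I)^{-1}$ exists. Let $K_r=(I+\beta_r\Lambda)^{-1}$, where either $\beta_r\equiv0$ or $\beta_r=a_r/(2L)$. Define $V_r=a_{r-1}^2\|e^r\|^2_{K_{r-1}}+\|u^r\|^2_{K_{r-1}P}$. Then,*

$$(1-\tau-\sqrt\tau)\,\mathbb EV_{r+1}\le\mathbb EV_r-\frac{\mu a_r}2\mathbb E\|e^r\|^2+2\sigma^2\operatorname{tr}K_r.$$

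*Proof.* We omit the index $r$ and write $+$ for $r+1$. The matrices $W,\Lambda,K,P$ commute. The inner product of Eq. (10) with $2aKe^+$ gives

$$a^2\big(\|e^+\|_{KW}^2-\|e\|_{KW}^2+\|v\|_{KW}^2\big)=2a\langle u^+,Ke^+\rangle-2a\langle\Gamma+\nu,Ke^+\rangle.$$

From $u^+-u=-a\Lambda e^+$ and $\Lambda P=I-\tau P$, we have

$$\|u^+\|_{KP}^2-\|u\|_{KP}^2+a^2\|e^+\|^2_{K\Lambda^2P}=-2a\langle u^+,Ke^+\rangle+2a\tau\langle e^+,KPu^+\rangle.$$

Since $\tau P\preceq I$, the last term is at most $\sqrt\tau\,V_{r+1}$. We add the two identities and use $\Lambda^2P\succeq\Lambda-\tau I$ and $W\succeq\frac12I$:

$$(1-\tau-\sqrt\tau)V_{r+1}+\frac{a^2}2\|v\|_K^2\le a^2\|e\|_K^2-a^2\|e\|^2_{K\Lambda}+\|u\|_{KP}^2-2a\langle\Gamma+\nu,K(e+v)\rangle.$$

Young's inequality gives

$$-2a\langle\Gamma+\nu,Kv\rangle\le\frac{a^2}2\|v\|_K^2+2\|\Gamma+\nu\|_K^2,$$

$$-2a\langle\Gamma,Ke\rangle\le-2a\langle\Gamma,e\rangle+\frac a{2L}\|\Gamma\|^2+2aL\|(I-K)e\|^2.$$

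Since $(I-K)^2\preceq I-K=\beta K\Lambda$, the last term is at most $a^2\|e\|^2_{K\Lambda}$. Given the past, $\langle\nu,Ke\rangle$ has mean zero. Because $a\ge4L$, the conditional mean of $2\|\Gamma+\nu\|_K^2$ is at most $\frac a{2L}\|\Gamma\|^2+2\sigma^2\operatorname{tr}K$. By Eq. (9),

$$-2a\langle\Gamma,e\rangle+\frac aL\|\Gamma\|^2\le-\mu a\|e\|^2.$$

The statement now follows from $a_r^2-a_{r-1}^2\le2sa_r\le\mu a_r/2$ and $K_r\preceq K_{r-1}\preceq I$. ∎

**Lemma 2.** *Let $\Phi_R=L^2\|e^0\|^2/R^2+\|u^0\|^2_{(I+R^2\Lambda)^{-1}}$, and let $\hat e$ be the mean of $e^r$ over $\lfloor R/2\rfloor\le r<R$. Then,*

$$\mathbb E\|\hat e\|^2\le\frac{256q}{\mu^2}\big(\Phi_R+n\sigma_R^2\big).\tag{11}$$

*If $\sigma=0$, we also have*

$$\|e^R\|^2\le32\,\Phi_R/s^2.\tag{12}$$

*Proof.* Take $\tau=1/(16R^2)$. Then $V_0\le16R^2\Phi_R$ and $1-\tau-\sqrt\tau\ge\vartheta:=1-\frac1{2R}$, where $\vartheta^R\ge\frac12$. Multiplying Lemma 1 by $\vartheta^r$ and summing, we get

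$$\frac12\mathbb EV_R+\frac\mu4\sum_{r<R}a_r\mathbb E\|e^r\|^2\le16R^2\Phi_R+2\sigma^2\sum_{r<R}\operatorname{tr}K_r.$$

For Eq. (11), take $\beta_r=a_r/(2L)$ and use Jensen's inequality. The mean $\hat e$ has at least $R/2$ terms, each with $a_r\ge sR/2$. For Eq. (12), take $\beta_r=0$ and use $V_R\ge s^2R^2\|e^R\|^2$. ∎

*Proof of Theorem 2.* The first claim is Eq. (11) with $\mathbf X^{\rm ref}=\mathbf X^\star$. The rows of $u^0=-\nabla f(\mathbf X^\star)$ sum to zero. Under a random permutation, we therefore have $\mathbb E[u^0(u^0)^\top]=\frac{n\zeta^2}{n-1}(I-\frac1n\mathbf 1\mathbf 1^\top)$, and

$$\mathbb E\zeta_R^2=\frac{\zeta^2}{n-1}\sum_{j\ge2}\frac1{1+R^2\lambda_j}\le\zeta^2h(R^2).\qquad∎$$

On the $k$-torus, the eigenvectors of $\Lambda$ are the Fourier modes with frequencies $\omega=2\pi z/N$, where $z\in\mathbb Z^k\cap(-N/2,N/2]^k$. The eigenvalues $\lambda_\omega=\frac1{4k}\sum_{j=1}^k(1-\cos\omega_j)$ satisfy

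$$\frac{2\|z\|^2}{kN^2}\le\lambda_\omega\le\frac{5\|z\|^2}{kN^2}.\tag{13}$$

Comparing sums with integrals for $t\ge1$, we get $h(t)=\mathcal O(n^{-1}+t^{-1/2})$ when $k=1$ and $h(t)=\mathcal O(n^{-1}+t^{-1}\log(1+t))$ when $k=2$. This gives Example 1.

## D Proof of Theorem 3

We compare the ECL with the linear system in which every node has the mean Hessian. Lemma 3 shows that the models at round $r$ vary little over distances much smaller than $r$. Lemma 5 deduces that the difference between the two systems averages out over such distances. Lemmas 4 and 6 show that the linear system forgets this difference quickly.

### D.1 Additional Notation

We assume $\sigma=0$ until the last paragraph of this section. The letter $C$ denotes constants that depend only on the quantities listed in Theorem 3. The constants $C_\delta$ may also depend on a number $\delta\in(0,1)$, which is chosen at the end.

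We take all rows of $\mathbf X^{\rm ref}$ equal to $\mathbf x^\circ$, and define

$$\Gamma_i(y)=\nabla f_i(\mathbf x^\circ+y)-\nabla f_i(\mathbf x^\circ),\qquad H_i=\nabla^2f_i(\mathbf x^\circ),\qquad H=\mathbb EH_i,\qquad\rho_i^r=\Gamma_i(e_i^r)-He_i^r.$$

We write $\|Y\|_{\mathbb E}^2=\frac1n\mathbb E\|Y\|^2$. The laws of $e^r$ and $\rho^r$ are invariant under translations of the torus. For such fields, $\|Y\|_{\mathbb E}^2=\mathbb E\|Y_i\|^2$ for every $i$.

Let $\ell_r$ be the largest power of two not exceeding $\max\{1,\delta r\}$. Let $Q_r=\{0,\dots,\ell_r-1\}^k$, and let $(S_rY)_i$ be the mean of $Y$ over $i+Q_r$. Any two nodes of $Q_r$ are joined by a path of at most $k\delta r$ edges. By translation invariance, the increment of $e^r$ along any edge has second moment at most $8k\|\Lambda^{1/2}e^r\|_{\mathbb E}^2$. Hence,

$$\big(\mathbb E\|e_j^r-(S_re^r)_0\|^2\big)^{1/2}\le C\delta r\|\Lambda^{1/2}e^r\|_{\mathbb E}\qquad(j\in Q_r).\tag{14}$$

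Finally, let $\psi_R(\lambda)=(1+\lambda R^2)^{-(k+1)/2}$. For $1\le R\le N$, Eq. (13) and comparison with integrals give

$$\frac1n\sum_\omega\psi_R(\lambda_\omega)\le CR^{-k},\qquad h(R^2)\le\frac CR.\tag{15}$$

For the second bound, it suffices to keep one coordinate of $z$.

### D.2 Convergence Analysis

**Lemma 3 (Recursion for Local Disagreement).** *Suppose that Eq. (8) holds without noise from round $t_0$ onward. Suppose that $\Gamma^r=\Gamma(e^r)$, where $\Gamma$ is the gradient of an $L$-smooth, $\mu$-strongly convex function. Then, $\Xi_r=\|v^{r-1}\|^2+\|e^r\|_\Lambda^2$ is non-increasing for $r>t_0$. Moreover, for every integer $t>t_0$ with $t\ge4L/s$,*

$$\Xi_{2t}\le\frac7q\,\Xi_t+\frac D{t^2}\max_{t\le r\le2t}\|e^r\|^2,\qquad D:=q(1+L/s)^2.$$

*The same statements hold with $\|\cdot\|_{\mathbb E}$ in place of $\|\cdot\|$.*

*Proof.* Let $\Delta^r=\Gamma(e^r)-\Gamma(e^{r-1})$, so that $\langle\Delta^r,v^{r-1}\rangle\ge\max\{\mu\|v^{r-1}\|^2,\|\Delta^r\|^2/L\}$. Let $\theta_r=a_{r-1}/a_r\in[\frac34,1]$. Subtracting two consecutive instances of Eq. (10) gives

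$$W(v^r-\theta_rv^{r-1})+\Lambda e^{r+1}=-\Delta^r/a_r.\tag{16}$$

We take the inner product with $2v^r$. The left side becomes

$$\Xi_{r+1}-\theta_r^2\|v^{r-1}\|_W^2-\|e^r\|_\Lambda^2+\|v^r-\theta_rv^{r-1}\|_W^2\ \ge\ \Xi_{r+1}-\Xi_r+\tfrac12\|v^r-\theta_rv^{r-1}\|^2.$$

The right side is at most

$$-\frac{2\theta_r}{a_r}\langle\Delta^r,v^{r-1}\rangle+\frac2{a_r^2}\|\Delta^r\|^2+\tfrac12\|v^r-\theta_rv^{r-1}\|^2.$$

Since $\theta_r-L/a_r\ge\frac12$, we get $\Xi_{r+1}\le\Xi_r-\frac\mu{a_r}\|v^{r-1}\|^2$, which proves monotonicity. For $t\le r\le2t$, we have $st\le a_r\le3st$. Hence,

$$\sum_{r=t}^{2t}\|v^{r-1}\|^2\le\frac{3t}q\,\Xi_t.\tag{17}$$

Next, let $J_r=\langle Wv^{r-1},e^r\rangle$ and $m=\max_{t\le r\le2t}\|e^r\|$. The inner product of Eq. (16) with $e^{r+1}$ gives

$$\|e^{r+1}\|_\Lambda^2=J_r-J_{r+1}+\langle Wv^{r-1},v^r\rangle-\frac1{a_r}\langle sWv^{r-1}+\Delta^r,e^{r+1}\rangle.$$

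We sum over $t\le r<2t$. Both $|J_t|$ and $|J_{2t}|$ are at most $m\sqrt{\Xi_t}$, and each last term is at most $\frac{2L}{st}m\sqrt{\Xi_t}$. Using Eq. (17) twice, we obtain

$$t\,\Xi_{2t}\le\sum_{r=t}^{2t-1}\Xi_{r+1}\le\frac{6t}q\Xi_t+2\Big(1+\frac Ls\Big)m\sqrt{\Xi_t}\le\frac{7t}q\Xi_t+\frac{Dm^2}t.$$

Every step remains valid for the inner product $\frac1n\mathbb E\langle\cdot,\cdot\rangle$. ∎

**Lemma 4 (Decay of One Mode).** *Consider the noiseless scalar system (8) with $W=1-\lambda$ and $\Gamma^r=\gamma e^r$, where $\lambda\in[0,\frac12]$ and $\gamma\in[\mu,L]$. Start it at round $t\ge0$, and let $R\ge\max\{t,1\}$.*

*(a) If $t=0$ and $(e^0,u^0)=(0,1)$, then $|e^R|^2\le C\psi_R(\lambda)$.*

*(b) If $\lambda>0$, $t\ge1$, and $(e^t,u^t)=(1/a_{t-1},-\lambda)$, then $|e^R|^2\le CR^{-2}\big((t/R)^k+\psi_R(\lambda)\big)$.*

*(c) If $\lambda=0$ and $u^t=0$, then $|e^R|^2\le C\big((t+1)/R\big)^{k+2}|e^t|^2$.*

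*Proof.* Suppose first that $\lambda>0$, and let $V=a_{t-1}^2|e^t|^2+|u^t|^2/\lambda$. Lemma 1 with $\tau=\beta_r=0$ gives

$$|e^r|^2\le\frac V{s^2r^2},\qquad|u^r|^2\le\lambda V\qquad(r\ge\max\{t,1\}).\tag{18}$$

Let $t_1=\lceil\max\{t+1,\,4L/s,\,\sqrt{qD/\lambda}\}\rceil$. Then $t_1\le C(t+\lambda^{-1/2})$ and $1/t_1\le\sqrt\lambda$. From Eq. (18) and $v^r=-\lambda e^r+(u^r-\gamma e^r)/a_r$, we get $\Xi_{t_1}\le C\lambda V/t_1^2$.

For $r\ge t'\ge t_1$, monotonicity gives $|e^r|^2\le\Xi_{t'}/\lambda$. Thus, Lemma 3 yields $\Xi_{2t'}\le\frac8q\Xi_{t'}\le2^{-(k+3)}\Xi_{t'}$. For $R\ge t_1$, it follows that $\lambda|e^R|^2\le\Xi_R\le(2t_1/R)^{k+3}\Xi_{t_1}$. Together with Eq. (18), this gives, for all $R\ge\max\{t,1\}$,

$$|e^R|^2\le\frac{CV}{R^2}\min\Big\{1,\Big(\frac{t_1}R\Big)^{k+1}\Big\}\le\frac{CV}{R^2}\Big(\Big(\frac tR\Big)^{k+1}+\psi_R(\lambda)\Big).$$

In (b), $V=1+\lambda$, and the claim follows. In (a), $V=1/\lambda$, which proves the claim when $\lambda R^2\ge1$. When $0\le\lambda R^2<1$, Eq. (12) gives $|e^R|^2\le C\le C'\psi_R(\lambda)$.

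In (c), $e^{r+1}=(1-\gamma/a_r)e^r$. Hence, $|e^R|\le\exp(-\sum_{r=t}^{R-1}\mu/a_r)|e^t|\le(a_t/a_R)^q|e^t|$, and $2q\ge k+2$. ∎

**Lemma 5 (Homogenization).** *For $1\le r\le N$,*

$$\|S_r\rho^r\|_{\mathbb E}\le C\delta\big(r\|\Lambda^{1/2}e^r\|_{\mathbb E}+\|e^r\|_{\mathbb E}\big)+C_\delta r^{-k/2}.$$

*Proof.* Write $Q=Q_r$ and $y=(S_re^r)_0$. We first show that

$$\mathbb E\|y\|^{2p}\le C_\delta r^{-p}\qquad(1\le p\le2k).\tag{19}$$

Let $U$ be the set of nodes within distance $r$ of $Q$. Since $\delta r/2\le\ell_r\le r$, we have $|U|/|Q|\le(6/\delta)^k$. Outside $U$, replace each loss by $\frac\mu2\|\mathbf x-\mathbf x^\circ\|^2$ and each initial point by $\mathbf x^\circ$. This does not change $e_j^r$ for $j\in Q$. Applying Eq. (12) to the modified run gives

$$\|y\|^2\le\frac1{|Q|}\sum_{j\in Q}\|e_j^r\|^2\le\frac C{|Q|}\Big(\frac{|U|}{r^2}+\Big\|\sum_{j\in U}Z_j\Big\|^2\Big).$$

Here, $Z_j$ is the $j$-th column of $(I+r^2\Lambda)^{-1/2}$ times $\nabla f_j(\mathbf x^\circ)^\top$. The $Z_j$ are independent and centered. By translation invariance, $\|Z_j\|^2=h(r^2)\|\nabla f_j(\mathbf x^\circ)\|^2$.

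For independent centered vectors in a Euclidean space, the Marcinkiewicz–Zygmund inequality states that $\mathbb E\|\sum_jZ_j\|^{2p}\le c_p\,\mathbb E(\sum_j\|Z_j\|^2)^p$, where $c_p$ depends only on $p$. It follows from symmetrization and Kahane's inequality [20]. By Assumption 4 and Eq. (15), the right side is at most $C(|U|/r)^p$. This proves Eq. (19).

Now we decompose

$$(S_r\rho^r)_0=\frac1{|Q|}\sum_{j\in Q}\big(\Gamma_j(e_j^r)-\Gamma_j(y)\big)+w,\qquad w:=\frac1{|Q|}\sum_{j\in Q}\Gamma_j(y)-Hy.$$

By smoothness and Eq. (14), the first term has root mean square at most $C\delta r\|\Lambda^{1/2}e^r\|_{\mathbb E}$. Let $H_Q$ be the mean of $H_j$ over $Q$. For every realization,

$$\|w\|\le2L\|y\|,\qquad\|w\|\le\big(\|H_Q-H\|+M\|y\|\big)\|y\|.$$

Let $\mathcal B$ be the event that $\|H_Q-H\|>\delta$ or $\|y\|>\delta$. We apply Hoeffding's inequality to each entry of $H_Q$, and Markov's inequality with Eq. (19) to $y$. Since $|Q|\ge\delta r/2$, we get

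$$\Pr(\mathcal B)\le2d^2\exp\Big(-\frac{|Q|\delta^2}{2d^2L^2}\Big)+C_\delta r^{-2k}\le C_\delta r^{-2k}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\|w\|^2\le(1+M)^2\delta^2\,\mathbb E\|y\|^2+4L^2\big(\mathbb E\|y\|^4\Pr(\mathcal B)\big)^{1/2}\le C\delta^2\|e^r\|_{\mathbb E}^2+C_\delta r^{-k}.\qquad∎$$

**Lemma 6 (Comparison with the Linear System).** *For $1\le R\le N$,*

$$R^{k/2}\|S_Re^R\|_{\mathbb E}\le C+C\max_{0\le r<R}(r+1)^{k/2}\|S_r\rho^r\|_{\mathbb E}.$$

*Proof.* Since $\Gamma_i(e_i^r)=He_i^r+\rho_i^r$, Eq. (8) is a linear system with deterministic coefficients, forced by $\rho^r$. Thus, $e^R$ is the sum of its responses to $e^0$, to $u^0$, and to $\rho^0,\dots,\rho^{R-1}$. The unitary Fourier transform $\mathcal F$ on the torus and an eigenbasis of $H$ split this system into the scalar systems of Lemma 4. The operator $S_R$ is a contraction that commutes with the linear system.

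The field $e^0$ is constant, so Lemma 4(c) bounds the squared $\|\cdot\|_{\mathbb E}$-norm of its response by $CR^{-k-2}$. The rows of $u^0$ are i.i.d. and centered, so $\mathbb E\|\mathcal Fu^0(\omega)\|^2\le B^2$. By Lemma 4(a) and Eq. (15), the response to $u^0$ has squared norm at most $CR^{-k}$.

Fix $r<R$, and let $t=r+1$ and $Y=S_r\rho^r$. Since $\ell_r$ divides $\ell_R$, the field $S_R\rho^r$ is an average of translates of $Y$. It therefore suffices to bound the response to $Y$. This forcing creates the state $(-Y/a_{t-1},\Lambda Y)$ at round $t$.

Each $Y_i$ depends only on the losses within $\ell^\infty$-distance $2t$ of $i$. Hence, $Y_j$ is independent of $Y_0$ for all but at most $(9t)^k$ nodes $j$. For $\omega\ne0$, the constant mean of $Y$ does not contribute to $\mathcal FY(\omega)$, so

$$\mathbb E\|\mathcal FY(\omega)\|^2\le\sum_j\big|\mathbb E\langle Y_j-\mathbb EY_j,\,Y_0-\mathbb EY_0\rangle\big|\le(9t)^k\|Y\|_{\mathbb E}^2.$$

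We apply Lemma 4(b) for $\omega\ne0$ and Lemma 4(c) for $\omega=0$. By Parseval's identity and Eq. (15), the squared norm of the response is at most

$$\frac C{R^2}\Big(\Big(\frac tR\Big)^k+\frac{(9t)^k}n\sum_\omega\psi_R(\lambda_\omega)\Big)\|Y\|_{\mathbb E}^2\le\frac C{R^2}\Big(\frac tR\Big)^k\|Y\|_{\mathbb E}^2.$$

Taking square roots and summing over the $R$ values of $r$ gives the statement. ∎

*Proof of Theorem 3.* Let $\Theta=\max_{1\le r\le N}r^{k/2}\|e^r\|_{\mathbb E}$. This is finite, because the gradients are Lipschitz and $u^0$ has a finite second moment.

We apply Lemma 3 in the norm $\|\cdot\|_{\mathbb E}$. Since $7\cdot2^{k+2}/q\le\frac12$, we have, for $4L/s\le t\le N/2$,

$$(2t)^{k+2}\,\Xi_{2t}\le\tfrac12t^{k+2}\,\Xi_t+C\Theta^2.$$

Moreover, $\Xi_1\le C$ and $\Xi_r$ is non-increasing. Iterating along $t=2^j\lceil4L/s\rceil$, we get

$$r\|\Lambda^{1/2}e^r\|_{\mathbb E}\le r\sqrt{\Xi_r}\le C(1+\Theta)r^{-k/2}\qquad(1\le r\le N).\tag{20}$$

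Lemma 5 now gives $(r+1)^{k/2}\|S_r\rho^r\|_{\mathbb E}\le C\delta\Theta+C_\delta$. This also holds for $r=0$, because $\|\rho^0\|_{\mathbb E}\le C$. By Eq. (14), Lemma 6, and Eq. (20),

$$R^{k/2}\|e^R\|_{\mathbb E}\le R^{k/2}\big(\|S_Re^R\|_{\mathbb E}+C\delta R\|\Lambda^{1/2}e^R\|_{\mathbb E}\big)\le C\delta\Theta+C_\delta.$$

Maximizing over $R\le N$ gives $\Theta\le C\delta\Theta+C_\delta$, where $C$ does not depend on $\delta$. We choose $\delta$ with $C\delta\le\frac12$ and obtain $\Theta\le2C_\delta$, uniformly in $N$.

By strong convexity,

$$\mathbb E\|\mathbf x^\star-\mathbf x^\circ\|^2\le\frac{\mathbb E\|\nabla f(\mathbf x^\circ)\|^2}{\mu^2}\le\frac{B^2}{\mu^2n}\le CR^{-k}.$$

This proves the claim for exact gradients.

For $\sigma>0$, we condition on the losses and subtract the noiseless run from the noisy run. The differences of $\mathbf X^{(r)}$, $\mathbf C^{(r)}$, and $\nabla f(\mathbf X^{(r)})$ satisfy Eqs. (8) and (9) with $e^0=u^0=0$. By Eq. (11), the two versions of $\hat{\mathbf X}^{(R)}$ differ by at most $256q\sigma_R^2/\mu^2$ in mean square per node. The noiseless version has error at most $CR^{-k}$ by the first claim and Jensen's inequality. ∎

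## E Proof of Theorem 4

**Any Algorithm.** Suppose that the ball of radius $R$ contains $m$ nodes. Given their values $b_j$, the shift $b_0$ has variance $1/(m+1)$. Hence, $x^\star=\frac1n\sum_jb_j$ has conditional variance

$$\frac1{n^2}\Big(\frac{(n-m)^2}{m+1}+n-m\Big)=\frac{(n-m)(n+1)}{n^2(m+1)}\ge\frac{1-m/n}{m+1}.$$

No function of these values has a smaller mean squared error. The bound follows from $m\le(3R)^k\le n/2$.

The error of the ECL on Eq. (6) is linear in $b=(b_1,\dots,b_n)$. It is thus the error for $b=\epsilon$ plus $b_0$ times the error for $b=\mathbf 1$. Theorem 3 applies to both, which gives the matching upper bound.

**Gossip Algorithm and G-ECL.** The output has the form $\hat{\mathbf X}=\varphi(\Lambda)b$ for a polynomial $\varphi$. Consider an eigenvalue $\lambda$, and normalize the corresponding component of $b$ to one. Let $x$ and $c$ be the components of $\mathbf X$ and $\mathbf C$, and set $w=1+c$ and $p=x-w$. Initially, $(p,w)=(-1,1)$. Eqs. (1) and (2) become

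$$p^+=(1-\eta_r)p-\lambda(x+p)+a_r\lambda(1-\lambda)x,\qquad w^+=w+\lambda p-a_r\lambda(1-\lambda)x,$$

where $x=p+w$. For the Gossip algorithm, $c=0$, $w^+=w$, and $p^+=(1-\eta_r)p-\lambda((1-\eta_r)p+w)$.

We use the maximum norm on $(p,w)$. In both cases, the update matrix at $\lambda=0$ is $\operatorname{diag}(1-\eta_r,1)$, which has norm one. The matrix at $\lambda$ differs from it by at most $\lambda(3+2a_r)$. The products over at most $R$ rounds therefore differ by at most $\exp(\lambda A_R)-1$. If $\lambda\le1/(5A_R)$, we get

$$|\varphi(\lambda)-\varphi(0)|\le2\big(\exp(1/5)-1\big)<\tfrac12,\qquad\text{and hence}\qquad(1-\varphi(0))^2+\varphi(\lambda)^2\ge\tfrac18.$$

The component of $b$ along $\mathbf 1/\sqrt n$ has variance $n+1$, and the other components have variance one. Consequently,

$$\frac1n\mathbb E\|\hat{\mathbf X}-\mathbf X^\star\|^2=\frac{n+1}n(1-\varphi(0))^2+\frac1n\sum_{j\ge2}\varphi(\lambda_j)^2\ge\frac{\#\{j\ge2:\lambda_j\le1/(5A_R)\}}{8n}.$$

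Let $J=\lfloor N/(5\sqrt{A_R})\rfloor\ge1$. By Eq. (13), every $z\ne0$ with $\|z\|_\infty\le J$ is counted. There are $(2J+1)^k-1\ge(2J)^k\ge n(25A_R)^{-k/2}$ such $z$, which proves the bound. ∎
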